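\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}^{1/2}}
\newcommand{\C}{\mathcal{C}}
\newcommand\norm[1]{\left\| #1\right\|}

\numberwithin{equation}{section}
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]

\begin{document}

\title[Controllability of the strongly damped wave equation]
{A Short Proof of the Approximate Controllability of the Strongly Damped
Impulsive Semilinear Wave Equation with Memory and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93B05; Secondary 93C10}

\begin{abstract}
Guevara and Leiva proved that the semilinear wave equation with damping
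$\eta(-\Delta)^{1/2}w_t$, memory, impulses and a positive delay is approximately
controllable from any nonempty open subset of a bounded domain. They assume that
mild solutions exist and are unique, and that the nonlinearity grows at most
linearly in the delayed state, uniformly in the control. We give a short proof under
the same assumptions, including the linear case, which they quote from earlier work.
The linear case follows from the analyticity of harmonic functions. The semilinear
case follows by subtracting the uncontrolled solution, which cancels the memory and
the impulses exactly.
\end{abstract}

\maketitle

\section{Introduction}

Models of controlled processes often contain delays, sudden jumps and a dependence on
the past. It is natural to ask whether a controllable linear system remains
controllable when such terms are added. C.~Guevara and H.~Leiva \cite{GL} gave a
positive answer for the approximate controllability of a damped wave equation, and
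the purpose of this paper is to simplify the proof of their theorem.

Let $\Omega\subset\R^N$, $N\ge1$, be a bounded domain (open and connected), let
$\varpi\subseteq\Omega$ be open and nonempty, and let $\eta,\gamma,r,\tau>0$. The
equation, posed in $(0,\tau)\times\Omega$, is
\begin{equation}\label{eq:wave}
\begin{split}
w_{tt}+\eta(-\Delta)^{1/2}w_t+\gamma(-\Delta)w
={}&1_{\varpi}u+\int_0^t M(t,s)\,g(w(s-r))\,ds\\
&+f\bigl(t,w(t-r),w_t(t-r),u\bigr).
\end{split}
\end{equation}
The boundary condition, the history, and the impulses at the times
$0<t_1<\dots<t_p<\tau$ are
\begin{equation}\label{eq:initial}
\begin{cases}
w=0 & \text{on } (0,\tau)\times\partial\Omega,\\
(w,w_t)=\Phi & \text{on } [-r,0]\times\Omega,\\
w_t(t_k^+)=w_t(t_k^-)+I_k\bigl(t_k,w(t_k),w_t(t_k),u(t_k)\bigr), & k=1,\dots,p.
\end{cases}
\end{equation}
The control $u$ takes values in $\X=L^2(\Omega;\R)$. The state $z=(w,w_t)$ takes
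values in
\[
\Z=D\bigl((-\Delta)^{1/2}\bigr)\times\X,\qquad
\norm{(w,v)}^2=\|(-\Delta)^{1/2}w\|_{\X}^2+\norm{v}_{\X}^2,
\]
and $\Phi\in\C([-r,0];\Z)$. The kernel $M$ is bounded, and $M$, $g:\R\to\R$ and
$f,I_k:[0,\tau]\times\R^3\to\R$ are Borel functions. We keep the two hypotheses of
\cite{GL}:
\begin{itemize}
\item[(H1)] For each history and each control, the problem
\eqref{eq:wave}--\eqref{eq:initial} has exactly one mild solution on $[-r,\tau]$.
\item[(H2)] There are constants $a_0,b_0\ge0$ such that
$|f(t,w,v,u)|\le a_0\sqrt{w^2+v^2}+b_0$ for all $t\in[0,\tau]$ and $w,v,u\in\R$.
\end{itemize}

The linear part of \eqref{eq:wave} is a model of an elastic body with structural
damping; see S.~Chen and R.~Triggiani \cite{CT}. Its interior approximate
controllability is credited in \cite{GL} to H.~Larez, H.~Leiva and J.~Rebaza
\cite{LLR}. Semilinear impulsive versions were treated with Rothe's fixed point
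theorem by H.~Larez, H.~Leiva, J.~Rebaza and A.~R\'ios \cite{LLRR}, and by C.~Duque,
J.~Uzc\'ategui, H.~Leiva and O.~Camacho \cite{DULC}.

The proof in \cite{GL} avoids fixed points by steering only during a short final
interval, following A.~E.~Bashirov and N.~Ghahramanlou \cite{BG}. (H.~R.~Henr\'iquez
and M.~F.~Pinaud \cite{HP} use the same device and credit it to Wang.) That proof
takes the linear theorem as known, builds controls from a regularized Gramian,
restarts the linear equation at the beginning of the final interval, and estimates
the nonlinear and memory terms there. The same scheme is used for a beam equation in
\cite{CGL} and for abstract evolution equations in \cite{GL2}.

We keep the short final interval, as well as the observation from \cite{GL} that the
delayed state does not depend on the control applied in that interval. We simplify
the argument in two places.
\begin{enumerate}
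\item For the linear equation we work at one fixed time. The damping makes the
observed adjoint state the restriction of a harmonic function of $N+1$ variables.
Hence it vanishes on $\Omega$ as soon as it vanishes on $\varpi$. No series of
exponentials has to be separated, and the sign of $\eta^2-4\gamma$ plays no role.
\item For the semilinear equation we compare with the uncontrolled solution of the
\emph{same} equation. The memory and the impulses cancel, and the controlled solution
is given by an explicit formula. No Gramian is needed.
\end{enumerate}
Adding a variable to make a sum of eigenfunctions harmonic is a classical idea; see
G.~Lebeau and L.~Robbiano \cite{LR} and D.~Jerison and G.~Lebeau \cite{JL}.
J.~Apraiz and L.~Escauriaza \cite{AE} combine it with analyticity to control parabolic
equations. A.~Hartmann and A.~Koenig \cite{HK} exploit the harmonicity of the free
solutions of the half-heat equation on the circle. Our contribution is only the short
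route from these ideas to the theorem of \cite{GL}. No result from control theory is
quoted in the proof.

The paper is organized as follows. Section~\ref{sec:formulation} writes down the
semigroup and the mild solution. Section~\ref{sec:linear} treats the linear system,
Section~\ref{sec:semilinear} proves the theorem, and Section~\ref{sec:final} contains
some remarks. The property to be proved is the following.

\begin{definition}[Approximate Controllability]
The system \eqref{eq:wave}--\eqref{eq:initial} is approximately controllable on
$[0,\tau]$ if, given $\Phi\in\C([-r,0];\Z)$, $z_1\in\Z$ and $\epsilon>0$, some control
$u\in L^2(0,\tau;\X)$ has a mild solution $z$ with history $\Phi$ and
$\norm{z(\tau)-z_1}<\epsilon$.
\end{definition}

All our controls are continuous in time, so the values $u(t_k)$ in
\eqref{eq:initial} are well defined.

\section{Formulation of the Problem}\label{sec:formulation}

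The space $\X$ has an orthonormal basis $(e_j)_{j\ge1}$ of Dirichlet eigenfunctions,
which are smooth in $\Omega$ \cite[\S6.3.1 and \S6.5.1]{Evans}. Write
$-\Delta e_j=\mu_j^2e_j$ with $0<\mu_1\le\mu_2\le\cdots$, so that
$(-\Delta)^{1/2}e_j=\mu_je_j$. To $z=(w,v)\in\Z$ we attach the vectors
\begin{equation}\label{eq:coord}
\hat z_j=\bigl(\mu_j\langle w,e_j\rangle,\ \langle v,e_j\rangle\bigr)^T\in\R^2 .
\end{equation}
This identifies $\Z$ isometrically with $\ell^2(\mathbb N;\R^2)$. In these
coordinates, equation \eqref{eq:wave} with zero right-hand side reads
\[
\hat z_j'=\mu_jR\,\hat z_j,\qquad
R=\begin{pmatrix}0&1\\-\gamma&-\eta\end{pmatrix}.
\]
Its semigroup $T(t)$ therefore acts by $\hat z_j\mapsto e^{\mu_jtR}\hat z_j$. The
matrix $R$ has negative trace and positive determinant, so its eigenvalues have
negative real parts. Hence there are $C,c>0$ with
\begin{equation}\label{eq:decay}
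|e^{tR}|\le Ce^{-ct},\qquad t\ge0 .
\end{equation}
In particular $\norm{T(t)}\le C$, and $T$ is strongly continuous by dominated
convergence.

Let $\Ba:\X\to\Z$ be the isometry $\Ba h=(0,h)$. A \emph{mild solution} is a function
$z=(w,v):[-r,\tau]\to\Z$, continuous except for jumps at the $t_k$, that equals
$\Phi$ on $[-r,0]$ and satisfies, for $0\le t\le\tau$,
\begin{equation}\label{eq:mild}
\begin{split}
z(t)={}&T(t)\Phi(0)
+\int_0^tT(t-s)\Ba\bigl[1_\varpi u(s)+f(s,z(s-r),u(s))\bigr]\,ds\\
&+\int_0^tT(t-s)\Ba\int_0^sM(s,l)\,g(w(l-r))\,dl\,ds\\
&+\sum_{t_k<t}T(t-t_k)\Ba I_k(t_k,z(t_k),u(t_k)).
\end{split}
\end{equation}
Here $f$, $g$ and $I_k$ act pointwise in $x$. For right-continuous solutions one sums
over $t_k\le t$ instead, and nothing below changes.

\section{Controllability of the Linear System}\label{sec:linear}

In this section we show that the linear system reaches a dense set of states, however
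short the time during which the control acts.

\begin{definition}
For $0<\delta\le\tau$, let $\U_\delta$ be the vector space of all
$u\in\C([0,\tau];\X)$ that vanish on $[0,\tau-\delta]$. The controllability map is
\[
Gu=\int_0^\tau T(\tau-s)\Ba 1_\varpi u(s)\,ds .
\]
\end{definition}

The next lemma is classical. Its proof uses three textbook facts
\cite[Chapter~1]{ABR}: harmonic functions have the mean value property, their locally
uniform limits are harmonic, and they are real analytic.

\begin{lemma}\label{lem:harmonic}
Let $\psi=\sum_j\psi_je_j$, where $\sum_j\psi_j^2e^{2\rho\mu_j}<\infty$ for some
$\rho>0$. If $\psi=0$ a.e.\ in $\varpi$, then $\psi=0$.
\end{lemma}

\begin{proof}
The functions $H_n(x,y)=\sum_{j\le n}\psi_je^{\mu_jy}e_j(x)$ are harmonic in
$Q=\Omega\times(-\rho,\rho)$. They form a Cauchy sequence in $L^2(Q)$, because
\[
\norm{H_n-H_m}_{L^2(Q)}^2\le2\rho\sum_{m<j\le n}\psi_j^2e^{2\rho\mu_j},\qquad m<n.
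\]
By the mean value property, $|H_n-H_m|\le|D|^{-1/2}\norm{H_n-H_m}_{L^2(Q)}$ at the
center of any closed ball $D\subset Q$. So $H_n$ converges locally uniformly to a
harmonic function $H$. Since $H_n(\cdot,0)\to\psi$ in $\X$, we have
$\psi=H(\cdot,0)$ a.e. The function $H(\cdot,0)$ is real analytic on the connected
set $\Omega$ and vanishes on the nonempty open set $\varpi$. Hence it is zero.
\end{proof}

\begin{prop}\label{prop:linear}
For every $0<\delta\le\tau$, the subspace $G(\U_\delta)$ is dense in $\Z$.
\end{prop}

\begin{proof}
Let $\zeta\in\Z$ be orthogonal to $G(\U_\delta)$, and put
$\psi(t)=\Ba^*T(t)^*\zeta\in\X$. By \eqref{eq:decay}, the coefficients of $\psi(t)$
satisfy
\begin{equation}\label{eq:coeff}
\psi_j(t)=\langle\zeta,T(t)\Ba e_j\rangle=\hat\zeta_j\cdot e^{\mu_jtR}\binom01,
\qquad |\psi_j(t)|\le Ce^{-ct\mu_j}|\hat\zeta_j| .
\end{equation}
In particular $\psi:[0,\infty)\to\X$ is continuous, by dominated convergence. The
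control $u(s)=\max\{s-\tau+\delta,0\}\,\psi(\tau-s)$ thus belongs to $\U_\delta$, and
\[
0=\langle\zeta,Gu\rangle=\int_0^\delta(\delta-t)\norm{1_\varpi\psi(t)}_{\X}^2\,dt .
\]
So for each $t\in(0,\delta)$ the function $\psi(t)$ vanishes a.e.\ in $\varpi$. By
\eqref{eq:coeff}, Lemma~\ref{lem:harmonic} applies with $\rho=ct$ and gives
$\psi(t)=0$. Each of the smooth functions $\psi_j$ therefore vanishes on $(0,\delta)$,
whence
\[
0=\psi_j(0)=\hat\zeta_j\cdot\binom01,\qquad
0=\psi_j'(0)=\mu_j\,\hat\zeta_j\cdot\binom1{-\eta}.
\]
Thus $\hat\zeta_j=0$ for all $j$, that is, $\zeta=0$.
\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semilinear}

We now prove the main result, which is Theorem~4.1 of \cite{GL}. The control is
switched on after the last impulse, and so late that the delayed state has no time to
react to it.

\begin{teo}\label{main}
Under {\rm(H1)} and {\rm(H2)}, the system \eqref{eq:wave}--\eqref{eq:initial} is
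approximately controllable on $[0,\tau]$.
\end{teo}

\begin{proof}
Fix $\Phi$, $z_1$ and $\epsilon>0$. Let $\bar z$ be the mild solution with history
$\Phi$ and control $0$. It is piecewise continuous, so it is bounded in $\Z$ and hence
in $\X\times\X$. Since $\Omega$ is bounded, (H2) gives a constant $K$ with
\[
\norm{f(s,\bar z(s-r),h)}_{\X}\le K\qquad\text{for all } s\in[0,\tau],\ h\in\X .
\]
Choose $0<\delta<\min\{r,\tau-t_p\}$ with $2CK\delta<\epsilon/2$. Then use
Proposition~\ref{prop:linear} to choose $u\in\U_\delta$ with
\[
\norm{\bar z(\tau)+Gu-z_1}<\epsilon/2 .
\]
The function $d(s)=f(s,\bar z(s-r),u(s))-f(s,\bar z(s-r),0)$ vanishes for
$s\le\tau-\delta$ and satisfies $\norm{d(s)}_{\X}\le2K$. Define $z=\Phi$ on $[-r,0]$
and
\begin{equation}\label{eq:explicit}
z(t)=\bar z(t)+\int_0^tT(t-s)\Ba\bigl[1_\varpi u(s)+d(s)\bigr]\,ds,
\qquad 0\le t\le\tau .
\end{equation}

We claim that $z$ is the mild solution with control $u$. The integral in
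\eqref{eq:explicit} is continuous in $t$, and $z=\bar z$ on $[-r,\tau-\delta]$. The
right-hand side of \eqref{eq:mild} involves the state only on $[-r,\tau-r]$ and at the
times $t_k$, where $z$ and $\bar z$ agree. Moreover $u(t_k)=0$. So the right-hand
sides for $(z,u)$ and for $(\bar z,0)$ have the same memory and impulse terms, and
their difference is exactly the integral in \eqref{eq:explicit}. Since $(\bar z,0)$
satisfies \eqref{eq:mild}, so does $(z,u)$, and the claim follows from (H1).

Taking $t=\tau$ in \eqref{eq:explicit}, we conclude that
\[
\norm{z(\tau)-z_1}\le\norm{\bar z(\tau)+Gu-z_1}+2CK\delta<\epsilon .\qedhere
\]
\end{proof}

\section{Final Remarks}\label{sec:final}

The customary spectral approach to a statement like Proposition~\ref{prop:linear} has
three steps. One extends the identity $1_\varpi\psi(t)=0$ to all $t>0$ by analyticity
in time, separates the exponentials (see \cite[Lemma~3.14]{CP} and \cite{Ou}), and
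applies unique continuation to the eigenfunctions. For the present equation the
separation depends on the parameters. The exponents are complex if $\eta^2<4\gamma$
and double if $\eta^2=4\gamma$. If $\eta^2>4\gamma$, different eigenvalues of $-\Delta$
may produce the same exponent: for $\Omega=(0,\pi)$, $\eta=3$ and $\gamma=2$, the
$j$-th mode has the exponents $-j$ and $-2j$. Lemma~\ref{lem:harmonic} replaces all
three steps, in all three cases. This comparison is with the general method, since we
know the result of \cite{LLR} only as it is reported in \cite{GL}.

The openness of $\varpi$ was used only at the end of the proof of
Lemma~\ref{lem:harmonic}. A nonzero real analytic function on a connected open set
vanishes only on a set of measure zero \cite{Mi}. Therefore Theorem~\ref{main} holds,
with the same proof, for every measurable $\varpi\subseteq\Omega$ of positive measure.

Finally, the proof applies to the beam equation proposed at the end of \cite{GL}; see
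also \cite{CGL}. There the left-hand side of \eqref{eq:wave} becomes
$w_{tt}-2\beta\Delta w_t+\Delta^2w$ with $\beta>0$, the boundary conditions are
$w=\Delta w=0$, and the state space is $D(-\Delta)\times\X$. Take $\eta=2\beta$ and
$\gamma=1$, and replace $\mu_j$ by $\mu_j^2$ in \eqref{eq:coord} and in the formula for
$T(t)$. Since $\mu_j^2\ge\mu_1\mu_j$, Lemma~\ref{lem:harmonic} applies as it stands
with $\rho=c\mu_1t$. So, under (H1) and (H2), this system is also approximately
controllable from $\varpi$.

\end{document}
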